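# Poles of Higher-Loop Corrections in Linear-Nonlinear Poisson Cascade Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Firing rates in networks of linear-nonlinear Poisson neurons can be expanded about mean-field theory in a series of loop corrections. For exponential and α-type response functions, Kordovan and Rotter obtained the one-loop term in closed form and proposed to automate their method. We determine how far such closed forms can be carried. We fix a working point at which the gain functions and their first two derivatives do not vanish. The $L$-loop rate correction is then a rational function of the synaptic weights. We bound its poles with a cumulant hierarchy and construct networks that attain the bounds. For exponential responses and $n\ge 10L+7$ neurons, this gives the exact denominator: a primitive resonance of $k$ eigenvalues is a pole of order $3L-1$ if $k=1$, $2L-1$ if $k=2$, and $\max(L+2-k,0)$ if $k\ge3$. For fixed $L$ and large $n$, the least number of distinct denominators in an exact residue formula is asymptotic to $n^{L+1}/(L+1)!$ for exponential responses and to $(2n)^{L+1}/(L+1)!$ for α-type responses. The construction also shows that the series diverges factorially for almost all stable weights, with or without inhibition, provided that the gains are analytic and the observed neuron lies in a certain five-neuron motif.

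**Keywords:** Linear-nonlinear Poisson model; Loop expansion; Resonances; Lower bounds; Structure-dynamics relations

## 1 Introduction

Recordings of spiking activity are increasingly accompanied by data on connectivity. Relating the two requires a theory that turns a matrix of synaptic weights into predictions for individual neurons.

For linear Hawkes processes, such a theory exists in closed form. Rates, integrated covariances and all higher integrated cumulants follow from a single matrix inverse [1–3]. In the *linear-nonlinear Poisson (LNP) cascade model*, the gain function couples each moment to higher ones. The *loop expansion* orders these couplings by the number of loops in a Feynman diagram [4, 5], and it is closely related to the system-size expansion [6].

Ocker et al. [5] evaluated the one-loop integrals numerically. Kordovan and Rotter [7] solved them by residues, obtaining denominators that involve pairs of eigenvalues of the stability matrix. They proposed to reach more accurate predictions by generating diagrams and summing residues with computer algebra.

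Denominators built from sums of eigenvalues are also familiar from system-size expansions [8], whose first two orders can be obtained from linear equations for moments up to order four [9]. These methods show which denominators *may* occur. They leave open which ones survive when all terms are added, and many do cancel: the moment equations at $L$ loops contain sums of up to $2L$ eigenvalues, but we shall see that sums of more than $L+1$ are never needed. To our knowledge, neither the true denominator nor a lower bound on the size of a closed form was known at general loop order.

Here we find the exact denominator for exponential responses, at every order $L$ and for $n\ge10L+7$ neurons with nondegenerate gains. For both response functions of [7], we deduce that exact residue formulas need of the order of $n^{L+1}$ denominators, and we identify the constant.

We also ask whether the corrections add up. Perturbation series are often expected to diverge [10], but with inhibition or a saturating gain the diagrams have both signs, so counting them proves nothing. For analytic gains and a mild condition on the wiring, we show that cancellations can produce convergence only on a null set of weights.

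Two ideas are borrowed. Our examples embed a prescribed dynamical system in a network of low rank, as in [11]. The passage from one divergent family to almost all weights uses potential theory in the manner of Ilyashenko [12] and Pérez-Marco [13].

## 2 Spiking Model and Methods

We first recall the model. We then rewrite its loop expansion as a recursion that sums all diagrams of a given order at once.

### 2.1 Linear-nonlinear Poisson cascade model

Neuron $j\in\{1,\dots,n\}$ has spike count $N_j$ and intensity

$$\lambda_j(t)=\phi_j\Big(\sum_l W_{jl}\int_{-\infty}^{t-}h(t-t')\,\mathrm dN_l(t')+b_j\Big),\qquad \hat h(\omega)=(1+\mathrm i\omega)^{-\kappa}.$$

The synaptic time constant is the unit of time. The value $\kappa=1$ gives the exponential response, and $\kappa=2$ gives the α-type response.

We fix a vector $\bar x$ of mean-field inputs, near which the gains are smooth, and write $\phi_j^{(q)}$ for the $q$-th derivative of $\phi_j$ at $\bar x_j$. As $W$ varies, the baseline $b=\bar x-W\phi^{(0)}$ keeps this working point in place. Throughout we assume

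$$\phi_j^{(0)}\phi_j^{(1)}\phi_j^{(2)}\neq0\qquad\text{for all }j.\tag{A}$$

This holds for the rectified quadratic gain of [7] above threshold, for exponential and softplus gains, and for the logistic gain away from its inflection point.

Let $D=\operatorname{diag}(\phi_j^{(1)})$. The stability matrix $G=DW$ has eigenvalues $\xi_1,\dots,\xi_n$. We choose roots $\eta_a$ with $\eta_a^\kappa=\xi_a$ and put $z_a=1-\eta_a$. The matrix $W$ is *stable* if $\operatorname{Re}z_a>0$ for every $a$ and every choice of root.

We fix a neuron $i$ and denote the sum of all $L$-loop diagrams for its rate by $R_L(W)$, where $L\ge1$.

### 2.2 Generator representation of the loop expansion

Replace $\phi$ by $\phi/\varepsilon$ and $W$ by $\varepsilon W$. This preserves $\bar x$ and $G$, and it multiplies an $L$-loop rate diagram by $\varepsilon^{L-1}$.

Let $x$ be the deviation of the input from $\bar x$, and let $\tilde x=(1+\partial_t)^{\kappa-1}x$. The state $X=x$ for $\kappa=1$, or $X=(x,\tilde x)$ for $\kappa=2$, is a Markov process. Its linearized drift is $JX$, with

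$$J=WD-\mathbb 1\qquad\text{or}\qquad J=\begin{pmatrix}-\mathbb 1&\mathbb 1\\ WD&-\mathbb 1\end{pmatrix},$$

respectively. The eigenvalues of $J$ are the numbers $-z_a$, for all choices of roots. A spike of neuron $j$ adds $\varepsilon B_j$ to $X$, where $B_j$ is column $j$ of $W$, placed in the $\tilde x$ coordinates. Taylor expansion of the generator gives

$$\mathcal L=\mathcal L_0+\sum_{(p,q)}\varepsilon^{p-1}\mathcal V_{pq},\qquad \mathcal L_0=(JX)\cdot\nabla,\qquad \mathcal V_{pq}=\sum_j\frac{\phi_j^{(q)}}{p!\,q!}\,x_j^q\,(B_j\cdot\nabla)^p.\tag{1}$$

Here and below, $(p,q)$ runs over $p\ge1$, $q\ge0$, except $(1,0)$ and $(1,1)$. These are the vertices of [5, 7].

On homogeneous polynomials of degree $m$, the eigenvalues of $\mathcal L_0$ are sums of $m$ eigenvalues of $J$. We call $J$ *nonresonant* if no such sum with $m\ge1$ vanishes. Stable networks are nonresonant.

**Lemma 1.** *If $J$ is nonresonant, there is a unique linear functional $\langle f\rangle=\sum_{\ell\ge0}\varepsilon^\ell\langle f\rangle_\ell$ on polynomials such that $\langle1\rangle=1$, $\langle\mathcal Lf\rangle=0$, and $\langle f\rangle_\ell=0$ whenever $f$ is homogeneous of degree $m>2\ell$.*

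*Proof.* For homogeneous $f$ of degree $m\ge1$, stationarity is equivalent to

$$\langle f\rangle_\ell=\sum_{(p,q)}\big\langle\mathcal V_{pq}(-\mathcal L_0)^{-1}f\big\rangle_{\ell-p+1}.\tag{2}$$

One step lowers $2\ell-m$ by $p+q-2\ge0$. Hence the sum is finite and is consistent with the vanishing condition. One step also lowers $3\ell-m$ by $2p+q-3\ge1$, so Eq. (2) determines the functional by induction. ∎

Iterating Eq. (2) produces the Feynman diagrams with their vertices ordered in time. Between consecutive vertices, all lines propagate with $e^{tJ}$, and integration over the interval gives $\int_0^\infty e^{t\mathcal L_0}\mathrm dt=(-\mathcal L_0)^{-1}$. A vertex with $p$ outgoing and $q$ incoming lines acts as $\mathcal V_{pq}$, whose derivatives count the ways to attach it. Therefore

$$R_L(W)=\sum_{q=1}^{2L}\frac{\phi_i^{(q)}}{q!}\,\langle x_i^q\rangle_L.\tag{3}$$

This is a rational function of $W$, and we shall evaluate it at complex weights too.

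Lemma 1 holds for any generator in which $\mathcal V_{pq}$ consists of $p$-th derivatives with homogeneous coefficients of degree $q$. Suppose that two such nonresonant generators and a linear map $\iota$ satisfy $(\mathcal Lf)\circ\iota=\mathcal L'(f\circ\iota)$ for all $f$. Uniqueness then gives

$$\langle f\rangle=\langle f\circ\iota\rangle'.\tag{4}$$

### 2.3 Cumulant hierarchy

Let $K(\theta)=\log\langle e^{\theta\cdot X}\rangle=\sum_{m,\ell\ge1}\varepsilon^\ell K_{m,\ell}(\theta)$, where $K_{m,\ell}$ is homogeneous of degree $m\le2\ell$. Dividing $\langle\mathcal Le^{\theta\cdot X}\rangle=0$ by $e^K$ yields

$$-\theta\cdot J\nabla K=\sum_{(p,q)}\varepsilon^{p-1}\sum_j\frac{\phi_j^{(q)}}{p!\,q!}\,(\theta\cdot B_j)^p\,e^{-K}\partial_j^qe^{K}.\tag{5}$$

Here $\partial_j$ acts on the variable conjugate to $x_j$. Let $T_m$ be the operator $-\theta\cdot J\nabla$ on homogeneous polynomials of degree $m$. Its matrix is affine in $W$. Its eigenvalues have the form

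$$m-\beta\cdot\eta,\qquad \beta\in\mathbb Z^n,\quad \textstyle\sum_a|\beta_a|\le m.\tag{6}$$

For $\kappa=1$, we have moreover $\beta_a\ge0$ and $\sum_a\beta_a=m$.

The expression $e^{-K}\partial_j^qe^K$ is a sum of products of at most $q$ derivatives of $K$. Thus Eq. (5) writes $T_mK_{m,\ell}$ as a sum of terms, each consisting of a vertex $(p,q)$ and derivatives of at most $q$ factors $K_{m_c,\ell_c}$, with

$$\sum_cm_c=m-p+q,\qquad\sum_c\ell_c=\ell-p+1.\tag{7}$$

Each factor has $3\ell_c-m_c<3\ell-m$. All inductions on the hierarchy use this ordering.

**Lemma 2.** *We have $K_{m,\ell}=0$ for $m>\ell+1$. The denominator $\mathcal D_L(W)$ of $R_L$ in lowest terms is a constant times a product of forms (6) with $m\le L+1$.*

*Proof.* By induction and Eq. (7), a nonzero term has $m-p+q\le(\ell-p+1)+q$. This is the first claim.

By Eq. (3), $R_L$ is a linear combination of nonempty products of coefficients of cumulants $K_{m_c,\ell_c}$ with $\sum_c\ell_c=L$. Hence $\mathcal D_L$ divides a power of $\prod_{m\le L+1}\det T_m$. This polynomial is invariant under conjugation of $G$.

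Since $\mathrm{GL}_n(\mathbb C)$ is connected, each irreducible factor is invariant up to a character. The character is a power of the determinant, and it is trivial because scalar matrices act trivially. So $\mathcal D_L$ is determined by its values at diagonal $G$, where it divides a product of forms (6). ∎

## 3 Results

### 3.1 From one loop to many

For $\kappa=1$ and $G=V\operatorname{diag}(\xi_a)V^{-1}$, the one-loop formula of [7] is

$$R_1=\frac12\sum_{j,l}\big[(\mathbb 1-G)^{-1}\big]_{ij}\,\phi_j^{(2)}\phi_l^{(0)}\sum_{a,a'}\frac{(WV)_{ja}V^{-1}_{al}\,(WV)_{ja'}V^{-1}_{a'l}}{2-\xi_a-\xi_{a'}}.$$

It displays double poles at $z_a=0$ and simple poles at $z_a+z_{a'}=0$ for $a\ne a'$.

To describe the general case, call $S\in\mathbb N_0^n$ *primitive* if its entries have greatest common divisor one. Put

$$|S|=\sum_aS_a,\qquad\Lambda_S=\sum_aS_az_a=|S|-S\cdot\eta.$$

We call $\Lambda_S=0$ a *resonance* of $|S|$ eigenvalues. The order of the corresponding pole is the exponent of $\Lambda_S$ in $\mathcal D_L$.

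**Theorem 1.** *Assume (A), $\kappa\in\{1,2\}$ and $n\ge10L+7$. For every primitive $S$ with $|S|=k$, the pole of $R_L$ at $\Lambda_S=0$ has order exactly*

$$e_k=\begin{cases}3L-1,&k=1,\\ 2L-1,&k=2,\\ \max(L+2-k,0),&k\ge3.\end{cases}$$

*For $\kappa=1$ there are no other poles, so that, up to a constant,*

$$\mathcal D_L=\prod_{S\text{ primitive},\ |S|\le L+1}\Big(|S|-\sum_aS_a\xi_a\Big)^{e_{|S|}}.$$

The absence of other poles follows from Lemma 2. Section 3.2 shows that the order is at most $e_k$, and Section 3.3 shows that it is at least $e_k$.

### 3.2 General bounds on the poles

Take a diagonal $G$ at a generic point of the hyperplane $\Lambda_S=0$. There the $\xi_a$ are distinct and nonzero. Nearby, $J$ has a holomorphic eigenbasis, and $\Lambda_S$ can be used as a local coordinate. The local pole order of $R_L$ in this coordinate is the exponent of $\Lambda_S$ in $\mathcal D_L$.

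An eigenvalue (6) vanishes at this point only if $\beta=(m/k)S$. Since $S$ is primitive, this requires $k\mid m$. Thus $T_m^{-1}$ has at most a simple pole, and it is holomorphic unless $k\mid m$. Let $o(m,\ell)$ be the pole order of $K_{m,\ell}$. Then

$$o(m,\ell)\le\mathbf 1_{k\mid m}+\max\sum_co(m_c,\ell_c),\tag{8}$$

where the maximum runs over the terms described by Eq. (7).

**One eigenvalue.** We claim that $o(m,\ell)\le3\ell-m$. Indeed,

$$\sum_c(3\ell_c-m_c)=3\ell-m-(2p+q-3)\le3\ell-m-1,$$

so Eq. (8) closes the induction. Each product in $R_L$ therefore has order at most $3L-1$.

**Two eigenvalues.** We claim that $o(m,\ell)\le2\ell-m/2$. Now

$$\sum_c(2\ell_c-m_c/2)=2\ell-m/2-(3p+q-4)/2<2\ell-m/2.$$

For odd $m$, this closes the induction. For even $m$, the integer $\sum_co(m_c,\ell_c)$ is at most $2\ell-m/2-1$, which leaves room for the additional pole. Each product in $R_L$ has order at most $2L-1/2$, hence at most $2L-1$.

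**Three or more eigenvalues.** Put

$$\nu(m,\ell)=\ell-\lceil m/k\rceil,\qquad F(r)=\max(r-k+3,0).$$

By Lemma 2, $\nu\ge0$ for every nonzero cumulant. Since $k\ge3$, the nondecreasing function $F$ is superadditive on $[0,\infty)$. We claim that $o(m,\ell)\le F(\nu(m,\ell))$. Equation (7) gives

$$\sum_c\nu(m_c,\ell_c)\le\ell-p+1-\lceil(m-p+q)/k\rceil.\tag{9}$$

The right side is at most $\nu(m,\ell)$. For $p=1$ this holds because $q\ge2$, and for $p\ge2$ because $\lceil p/k\rceil\le p-1$. By superadditivity, the claim follows when $k\nmid m$.

If $k\mid m$, the right side of Eq. (9) is at most $\nu(m,\ell)-1$. For $p=1$ the ceiling exceeds $m/k$, and for $p\ge2$ we use $\lfloor p/k\rfloor\le p-2$. Moreover, $\ell\ge m-1$ and $m\ge k$ imply $\nu(m,\ell)\ge k-2$. Hence $1+F(\nu-1)=F(\nu)$, and Eq. (8) proves the claim.

The factors of a product in $R_L$ satisfy $\sum_c\nu(m_c,\ell_c)\le L-1$. Its order is therefore at most $F(L-1)=e_k$.

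### 3.3 Networks that attain the bounds

To exclude cancellations, we first reduce the network to a system in which every term has the same sign. A *test system* is an equation

$$(1+\partial_t)^\kappa y=Ay+Q(y)+\sqrt\varepsilon\,\zeta,$$

where $Q$ is a homogeneous quadratic map and $\zeta$ is white noise with covariance $C$. We use only its generator,

$$\mathcal G=\mathcal G_0+Q(y)\cdot\tilde\nabla+\tfrac\varepsilon2\,\tilde\nabla\cdot C\tilde\nabla.$$

Here $\mathcal G_0$ is $\mathcal L_0$ with $A$ in place of $WD$, and $\tilde\nabla$ acts on $\tilde y=(1+\partial_t)^{\kappa-1}y$. Moments are defined by Lemma 1, so $C$ may be any complex symmetric matrix.

**Lemma 3.** *Suppose that, for linear forms $\pi_r$ and complex vectors $\mathbf a_r,\mathbf q_r,\mathbf c_s$,*

$$Ay=\sum_{r=1}^{r_0}\mathbf a_r\pi_r(y),\qquad Q(y)=\sum_{r=1}^{r_0}\mathbf q_r\pi_r(y)^2,\qquad C=\sum_{s=1}^{s_0}\mathbf c_s\mathbf c_s^{\mathsf T},$$

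*and let $n\ge2r_0+s_0$. There are complex weight matrices $W_\sigma$, Laurent polynomial in $\sigma$ and affine in the $\mathbf a_r$, whose stability matrices have the same nonzero eigenvalues as $A$. If the network and the test system are nonresonant, then $\sigma^{6L-1}R_L(W_\sigma)$ is a polynomial in $\sigma$ with constant term $\phi_i^{(1)}\langle\pi_1(y)\rangle_L$.*

*Proof.* We define a matrix $P$ by its rows $P_j$, and matrices $M^{(1)},M^{(2)},M^{(3)}$ by their columns. All unspecified rows and columns are zero.

To each $r$, assign a pair of neurons $j,j'$, with $j=i$ for $r=1$. Put $P_j=\pi_r$ and $P_{j'}=\gamma\pi_r$. By (A), we can choose $\gamma$ so that the vectors

$$\big(\phi_j^{(1)},\ \gamma\phi_{j'}^{(1)}\big)\qquad\text{and}\qquad\big(\phi_j^{(2)},\ \gamma^2\phi_{j'}^{(2)}\big)$$

are linearly independent. Set $M_j^{(1)}=\mathbf a_r/\phi_j^{(1)}$. Let $M_j^{(2)}$ and $M_{j'}^{(2)}$ be the multiples of $\mathbf q_r$ that satisfy

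$$\phi_j^{(1)}M_j^{(2)}+\gamma\phi_{j'}^{(1)}M_{j'}^{(2)}=0,\qquad\phi_j^{(2)}M_j^{(2)}+\gamma^2\phi_{j'}^{(2)}M_{j'}^{(2)}=2\mathbf q_r.$$

To each $s$, assign a further *source* neuron $j$, with $P_j=0$ and $M_j^{(3)}=\mathbf c_s/(\phi_j^{(0)})^{1/2}$. Finally, put

$$W_\sigma=\sigma PM,\qquad M=\sigma^{-1}M^{(1)}+\sigma^{-2}M^{(2)}+\sigma^{-3}M^{(3)}.$$

Then $MD(\sigma P)=A$, which proves the statement about eigenvalues.

Replace $\varepsilon$ by $\sigma^6\varepsilon$, and apply Eq. (4) to the map $x=\sigma Py$, $\tilde x=\sigma P\tilde y$. The linear part of the generator becomes $\mathcal G_0$. The vertices become

$$\sigma^{6(p-1)+q}\sum_j\frac{\phi_j^{(q)}}{p!\,q!}\,(P_jy)^q\,(M_j\cdot\tilde\nabla)^p.$$

For a neuron in a pair, the power of $\sigma$ is at least $4p+q-6\ge0$, with equality only for $(p,q)=(1,2)$. For a source, only $q=0$ contributes, and the power is $3p-6\ge0$. So the vertices are polynomial in $\sigma$, and at $\sigma=0$ they are those of $\mathcal G$.

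By Eq. (2), the moments of $y$ at each order are polynomial in $\sigma$ and reduce to those of the test system at $\sigma=0$. Inserting $x_i=\sigma\pi_1(y)$ into Eq. (3) completes the proof. ∎

Now fix a primitive $S$ with $k=|S|\le L+1$. By symmetry, we may assume that its support is $\{1,\dots,d\}$. In the examples below, $A$ is diagonal. It has entries $\eta_1^\kappa,\dots,\eta_d^\kappa$ on the *slow* coordinates $y_1,\dots,y_d$, and zero on all other, *auxiliary*, coordinates. We take generic real $\eta_a$ with

$$|z_a|<\frac1{2k}\quad(a\le d),\qquad\Lambda_S>0.\tag{10}$$

Auxiliary coordinates have $\eta=0$ and $z=1$. The coefficients of $Q$ and the entries of $C$ are nonnegative, and those not listed are zero.

The *type* of a monomial is obtained by dropping its tildes. The *decay rate* $\rho$ of a type is the sum of $z$ over its factors. The flow $e^{t\mathcal G_0}$ preserves types. On a single coordinate it acts by $y\mapsto e^{-zt}y$ if $\kappa=1$, and by

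$$y\mapsto e^{-t}\big(y\cosh\eta t+\tilde y\,\eta^{-1}\sinh\eta t\big),\qquad\tilde y\mapsto e^{-t}\big(y\,\eta\sinh\eta t+\tilde y\cosh\eta t\big)$$

if $\kappa=2$, with $\eta^{-1}\sinh\eta t=t$ at $\eta=0$. On a type with $\rho>0$, the operator $(-\mathcal G_0)^{-1}=\int_0^\infty e^{t\mathcal G_0}\mathrm dt$ therefore has nonnegative entries. It maps each monomial to a polynomial in which the fully tilded monomial has coefficient at least $c\int_1^\infty e^{-\rho t}\mathrm dt\ge c'/\rho$. For degrees up to $2L$, these positive constants depend only on $L$.

Each step of Eq. (2) changes the type by one of two moves:

- It replaces a factor by a monomial of the corresponding component of $Q$.
- It deletes two factors whose entry in $C$ is positive. This uses one power of $\varepsilon$.

Suppose that all nonconstant types reachable from the observed coordinate $\pi_1$ have positive decay rate. Then all terms of the recursion are nonnegative. Any single sequence of moves from $\pi_1$ to $1$ with $L$ deletions gives

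$$\langle\pi_1\rangle_L\ge c\prod\rho^{-1},\tag{11}$$

where the product runs over the nonconstant types in the sequence.

#### 3.3.1 Example I: one eigenvalue

Use one slow coordinate $y$, with $Q=y^2$, $C=1$ and $\pi_1=y$. All decay rates are positive multiples of $\Lambda_S$. The sequence

$$y\to y^2\to\dots\to y^{2L}\to y^{2L-2}\to\dots\to y^2\to1$$

contains $3L-1$ nonconstant types.

#### 3.3.2 Example II: two eigenvalues

Here $d=2$ and $S_1=S_2=1$. Add an auxiliary coordinate $u$, and set

$$Q_{y_1}=uy_1,\qquad Q_u=y_1y_2,\qquad C_{y_1y_2}=C_{y_2y_1}=1,\qquad\pi_1=u.$$

With $Y=y_1y_2$, every reachable type is of the form $Y^ru^s$. Its decay rate $r\Lambda_S+s$ is positive unless the type is constant. The sequence

$$u\to Y\to Yu\to Y^2\to\dots\to Y^L\to Y^{L-1}\to\dots\to Y\to1$$

contains $2L-1$ positive powers of $Y$. The decay rate of each is a multiple of $\Lambda_S$.

#### 3.3.3 Example III: three or more eigenvalues

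Write $y^S=y_{a_1}\cdots y_{a_k}$. Add auxiliary coordinates $w_2,\dots,w_k$, $v_1,\dots,v_{k-2}$, $u$ and $g$, and let $w_1$ stand for $y_{a_1}$. Set

$$Q_{w_{r+1}}=w_ry_{a_{r+1}},\qquad Q_{v_{r+1}}=v_1v_r,\qquad Q_{y_1}=uy_1+v_1v_{k-2},\qquad Q_u=g^2,$$

for all $r\ge1$ for which the coordinates exist. Put $C_{gg}=1$ and $C_{y_av_1}=C_{v_1y_a}=1$ for $a\le d$. The observed coordinate is $\pi_1=w_k$.

Give charge $1$ to each $y_a$, charge $r$ to $w_r$, charge $-r$ to $v_r$, and charge $0$ to $u$ and $g$. The move $y_1\to v_1v_{k-2}$ lowers the total charge by $k$. Every other move preserves it. Hence all reachable types have charge divisible by $k$.

New slow factors arise only from the chain of the $w_r$, so the slow part of a reachable type divides $y^S$. A nonconstant reachable type without auxiliary factors must therefore be $y^S$, whose decay rate is $\Lambda_S$. By Eq. (10), every other nonconstant reachable type has decay rate greater than $1/2$.

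Now consider the following sequence. First expand $w_k$ into $y^S$. Then run through the cycle

$$y^S\to uy^S\to g^2y^S\to y^S$$

exactly $L+1-k$ times. Finally, expand one factor $y_1$ into $v_1^{k-1}$ and delete the $k-1$ remaining pairs. This sequence has $L$ deletions and contains $y^S$ exactly $L+2-k$ times.

#### 3.3.4 Completion of the proof of Theorem 1

In each example, Eq. (11) gives

$$\langle\pi_1\rangle_L\ge c\,\Lambda_S^{-e_k}\tag{12}$$

at generic points of the region (10).

As linear forms in Lemma 3, take the coordinates and, for each mixed product in $Q$, the sum of its two factors. Example III has at most $3k-1$ coordinates and $2k-2$ mixed products, and its matrix $C$ has rank three. It therefore needs at most $2(5k-3)+3\le10L+7$ neurons. Examples I and II need $3$ and $12$ neurons.

The value $\mathcal D_L(W_\sigma)$ does not depend on $\sigma$. It is obtained from $\mathcal D_L$ by setting $\eta_a=0$ for $a>d$, which annihilates no form (6) identically. Suppose that a form (6) becomes proportional to $\Lambda_S$ under this substitution. Then $\sum_{a\le d}\beta_a=m$, so its other coefficients vanish, and it was proportional to $\Lambda_S$ already. The substitution thus preserves the exponent of $\Lambda_S$.

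The product $\mathcal D_L(W_\sigma)R_L(W_\sigma)$ is a Laurent polynomial in $\sigma$ with coefficients polynomial in $\eta_1,\dots,\eta_d$. By Lemma 3, $\mathcal D_L(W_\sigma)\langle\pi_1\rangle_L$ is then a polynomial in these variables. Approach, from within the region (10), a point of $\Lambda_S=0$ at which no other factor of $\mathcal D_L(W_\sigma)$ vanishes. Equation (12) forces the exponent of $\Lambda_S$ to be at least $e_k$. ∎

### 3.4 Size of explicit predictions

We consider three kinds of exact representation of $R_L$.

A *residue formula* is a polynomial in the $\eta_a$, the entries of $V$ and $V^{-1}$, and reciprocals of affine functions of $\eta$, where $G=V\operatorname{diag}(\eta_a^\kappa)V^{-1}$. These affine functions are its *denominators*. The closed forms of [7] are of this kind. In particular, their α-type denominator factors as

$$\xi_{a'}^2+(\xi_a-4)^2-2\xi_{a'}(4+\xi_a)=\prod_{\pm,\pm}(2\pm\eta_a\pm\eta_{a'}).$$

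A *linear scheme* is a finite sequence of square linear systems whose matrices are affine in $W$ and generically invertible. The right-hand sides and the final output may be arbitrary polynomials in $W$ and the unknowns already determined. Matrix inversion, Lyapunov equations and the hierarchy (5) are examples.

An *arithmetic formula* is an expression, written out in full, in the weights and constants with the operations $+,-,\times,\div$.

**Theorem 2.** *Under the assumptions of Theorem 1, the following bounds hold.*

*(a) Every residue formula for $R_L$ has at least $\kappa^{L+1}\binom n{L+1}$ distinct denominators.*

*(b) Every linear scheme for $R_L$ has at least $\kappa^L\binom n{L+1}$ unknowns.*

*(c) Every arithmetic formula for $R_L$ contains each of the $n^2$ weights at least $\binom{n-2}L$ times.*

*For fixed $L$ and $n\to\infty$, there are a residue formula with $(1+o(1))(\kappa n)^{L+1}/(L+1)!$ denominators and a linear scheme with asymptotically as many unknowns. Once $G$ is diagonalized, the residue formula takes $O(n^{L+2})$ operations.*

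Thus (a) is asymptotically exact for both response functions. Bound (b) is asymptotically exact for $\kappa=1$ and within a factor of two for $\kappa=2$.

*Proof.* Choose $L+1$ distinct indices and a root for each. By Theorem 1, this gives $\kappa^{L+1}\binom n{L+1}$ distinct hyperplanes in $\eta$ on which $R_L$ has a pole. A residue formula is holomorphic at a generic point of any hyperplane that is not the zero set of one of its denominators. This proves (a).

For a linear scheme, let $\Pi(W)$ be the product of the determinants of its systems. Its degree is at most the number of unknowns. By Cramer's rule, $\mathcal D_L$ divides a power of $\Pi$, so the squarefree part of $\mathcal D_L$ divides $\Pi$. At diagonal $G$, this squarefree part is nonzero and vanishes on all the hyperplanes just counted. Its degree in $\xi_a=\eta_a^\kappa$ is at least their number divided by $\kappa$. This proves (b).

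If a variable occurs $r$ times in an arithmetic formula, induction on the formula shows that the reduced numerator and denominator have degree at most $r$ in that variable. For $j\ne l$, let $G$ have the block $\left(\begin{smallmatrix}0&w\\1&0\end{smallmatrix}\right)$ on the indices $j,l$, and generic diagonal entries $\eta_a^\kappa$ elsewhere. Then $\mathcal D_L$ is a nonzero polynomial in $w$. It vanishes at the distinct points

$$w=\Big(L+1-\sum_{a\in I}\eta_a\Big)^{2\kappa},$$

where $I$ runs over the $L$-element subsets of the other $n-2$ indices. For $j=l$, use a diagonal $G$ and the exponent $\kappa$. This proves (c).

For the upper bounds, solve Eq. (5) for $\ell\le L$ and $m\le\ell+1$. The system for $K_{L+1,L}$ has $\binom{\kappa n+L}{L+1}$ unknowns. All the others together have $O(n^L)$. In the eigenbasis of $J$, every $T_m$ is diagonal, so the hierarchy becomes a residue formula with at most one denominator per unknown. For $\kappa=2$, the change of basis adds the denominators $\eta_a$. Forming a right-hand side of degree $m$ takes $O(n^m)$ operations for each neuron $j$. Changing its basis, one index at a time, takes $O(n^{m+1})$ operations. ∎

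For the network size and response function simulated in [7], namely $n=250$ and $\kappa=2$, a general residue formula needs more than $2\cdot10^7$ denominators at two loops, $2\cdot10^9$ at three loops, and $2\cdot10^{11}$ at four loops.

### 3.5 Corrections to the covariance

**Corollary.** *Assume (A), $j\ne i$ and $n\ge10L+8$. The $L$-loop correction $c_L(W)$ to the integrated covariance of neurons $i$ and $j$ has a pole of order at least $e_{|S|}$ at every primitive resonance $\Lambda_S=0$. Bounds (a)–(c) of Theorem 2 hold for $c_L$.*

*Proof.* The external legs of a diagram integrate to entries of $(\mathbb 1-G)^{-1}$. After its vertices are ordered in time, each interval contributes the inverse of a Kronecker sum of copies of $-J$. As in Lemma 2, $c_L$ is therefore rational, and its reduced denominator is a product of forms (6).

Let neuron $j$ receive no input, and multiply its outgoing weights by a variable $\mu$. The only vertices at $j$ are then of the kind $(p,0)$. One of them carries the external leg $j$ and contributes $\mu^{p-1}$. Any other contributes at least $\mu^2$. So the coefficient of $\mu^2$ in $c_L$ comes from diagrams with a single vertex at $j$, for which $p=3$. Removing the external leg gives exactly the diagrams for the coefficient of $\mu^2$ in $R_L$. The weights agree because $3/3!=1/2!$. Hence these two coefficients are equal.

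Use $j$ as an additional source with vector $\mu\mathbf c_s$ in the examples of Section 3.3. By Lemma 3, the coefficient of $\mu^2\sigma^{1-6L}$ in $c_L$ is $\phi_i^{(1)}$ times the derivative of $\langle\pi_1\rangle_L$ with respect to $C$ in the direction $\mathbf c_s\mathbf c_s^{\mathsf T}$. Since $\langle\pi_1\rangle_L$ is homogeneous of degree $L$ in $C$, these derivatives sum over $s$ to $L\langle\pi_1\rangle_L$. The argument of Section 3.3.4 now applies to the denominator of $c_L$. The proofs of (a)–(c) use only these poles and the factorization into forms (6). ∎

### 3.6 Growth with the number of loops

A *wiring diagram* $\mathcal E$ is a set of allowed synapses. We say that neuron $i$ lies in a *driven pair motif* if there are two disjoint pairs of neurons, one of which contains $i$, such that:

- $\mathcal E$ contains all eight synapses between the two pairs;
- a fifth neuron projects to all four.

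No self-connections are needed. In an Erdős–Rényi graph with fixed connection probability $p_0>0$, a given neuron fails to lie in such a motif with probability at most $(1-p_0^{12})^{\lfloor(n-1)/4\rfloor}$. Hence every neuron lies in one, with probability tending to one as $n\to\infty$.

**Theorem 3.** *Assume (A) and $\kappa\in\{1,2\}$. Let the gains be analytic at the working point, and let neuron $i$ lie in a driven pair motif of $\mathcal E$. Then for Lebesgue-almost every stable $W\in\mathbb R^{\mathcal E}$,*

$$0<\limsup_{L\to\infty}\Big(\frac{|R_L(W)|}{L!}\Big)^{1/L}<\infty.$$

*For these weights, $\sum_L\varepsilon^LR_L(W)$ diverges for every $\varepsilon\ne0$.*

*Proof.* Let $\Omega\subset\mathbb C^{\mathcal E}$ be the open set of stable complex weights. It is star-shaped about zero, hence connected. Every $R_L$ is holomorphic on $\Omega$.

*Upper bound.* Near any point of $\Omega$, a Lyapunov norm gives $\|e^{tJ}\|\le e^{-\delta t}$ with a common $\delta>0$. Measure a homogeneous polynomial $f$ of degree $m$ by its supremum on the complex unit ball. Then

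$$\|(-\mathcal L_0)^{-1}f\|\le\frac{\|f\|}{\delta m},\qquad\frac1{p!}\|(B_j\cdot\nabla)^pf\|\le e\,(m\|B_j\|)^p\|f\|.$$

The second inequality is Cauchy's estimate at distance $1/m$. Since the gains are analytic, a step $(p,q)$ of Eq. (2) increases the norm by a factor of at most $c_1^{p+q}m^{p-1}$.

Along a sequence of steps that contributes to $R_L$, we have $m\le2L$ and $\sum(p-1)=L$. Also,

$$\sum(p+q)\le3\sum(2p+q-3)\le9L.$$

There are only exponentially many such sequences. Hence $|R_L|\le c_2^L(2L)^L\le c_3^LL!$, locally uniformly on $\Omega$.

*A divergent family.* Apply Lemma 3 with

$$A=0,\qquad Q(y)=(y_2^2,\,y_1^2),\qquad\mathbf c_1=(1,1)^{\mathsf T},\qquad\pi_1=y_1,\quad\pi_2=y_2.$$

The construction uses only the synapses of a driven pair motif. Its stability matrix is nilpotent, so $\{W_\sigma:|\sigma|=1\}$ is a compact subset of $\Omega$. By Eq. (4), restriction to $y_1=y_2=y$ reduces the test system to

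$$(1+\partial_t)^\kappa y=y^2+\sqrt\varepsilon\,\zeta.$$

For every polynomial $f(y)$, its moments satisfy

$$\big\langle(y-y^2)f(y)\big\rangle=\frac\varepsilon{2\kappa}\big\langle f'(y)\big\rangle.\tag{13}$$

For $\kappa=1$, this is stationarity. For $\kappa=2$, put $v=\tilde y-y$. The generator becomes

$$v\partial_y-(y-y^2)\partial_v-2v\partial_v+\tfrac\varepsilon2\partial_v^2.$$

Take the product of the functional in $y$ defined by Eq. (13) with the centered Gaussian in $v$ of variance $\varepsilon/4$. Under it, the first two terms of the generator cancel, and so do the last two. By Lemma 1, this product is the stationary functional.

Equation (13) gives $\langle y^r\rangle=\langle y^{r+1}\rangle+(r-1)\frac\varepsilon{2\kappa}\langle y^{r-2}\rangle$ for $r\ge1$. All coefficients are nonnegative, so

$$\langle y\rangle_L\ge\langle y^{2L}\rangle_L=\frac{(2L-1)!!}{(2\kappa)^L}\ge\frac{L!}{4^L}.$$

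By Lemma 3 and the maximum principle,

$$\max_{|\sigma|=1}|R_L(W_\sigma)|\ge|\phi_i^{(1)}|\,\frac{L!}{4^L}.\tag{14}$$

*Almost all real weights.* The functions $U_L=L^{-1}\log(|R_L|/L!)$ are plurisubharmonic on $\Omega$ and locally uniformly bounded above. Put $U=\limsup_LU_L$, and let $U^*$ be its upper semicontinuous regularization. We use two standard facts about such sequences.

1. If $U\equiv-\infty$, then $U_L\to-\infty$ uniformly on compact sets. This is Hartogs' lemma [14].
2. Otherwise, $U^*$ is plurisubharmonic and $\{U<U^*\}$ is pluripolar [14, 15]. This means that it lies locally in the set where some plurisubharmonic function, not identically $-\infty$, equals $-\infty$.

Equation (14) excludes the first case. Hence $\{U=-\infty\}\subset\{U<U^*\}\cup\{U^*=-\infty\}$ is pluripolar. A pluripolar set meets $\mathbb R^{\mathcal E}$ in a null set, by Fubini's theorem and induction on the dimension, because polar subsets of $\mathbb C$ have zero length. So $U$ is finite at almost every stable real $W$. ∎

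## 4 Conclusions and Discussion

The closed form of [7] for the rate extends to every loop order. The cumulant hierarchy produces it without a list of diagrams, so no term can be overlooked. Theorem 2 shows that, for fixed $L$ and large $n$, this representation has asymptotically the fewest denominators possible. Each further loop costs a factor of order $n$, and algebraic simplification cannot remove it.

Theorem 1 also makes the role of the eigenvalues quantitative. The exponents $3L-1$ and $2L-1$ correspond to expansions in $\varepsilon/\Lambda_S^3$ and $\varepsilon/\Lambda_S^2$, the familiar noise scales near fold and Hopf bifurcations [16]. A resonance of $k\ge3$ eigenvalues first appears at $k-1$ loops and then gains one order per loop. No resonance lies inside the stable region. Nevertheless, a rational expression that is exact on any open set of weights must contain them all, even if that set obeys Dale's law and is far from instability.

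Theorem 3 limits what more loops can achieve. Its conclusion holds for almost all stable weights within every pattern of excitatory and inhibitory signs. It also covers logistic gains with weak coupling, for which a stationary spiking process exists [17]. Divergence therefore does not require runaway activity. It is compatible with the good accuracy of the one-loop prediction reported in [7], since the first terms of a divergent series may decrease rapidly.

Several questions remain. For α-type responses, we have not determined the poles that involve both roots of the same eigenvalue. For covariances, we have only lower bounds on the pole orders. Theorem 2 concerns exact representations for unrestricted connectivity, so approximations and special architectures may be cheaper. Finally, Theorem 3 does not decide convergence for one prescribed matrix, such as the one simulated in [7].

## Abbreviations

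LNP, linear-nonlinear Poisson.
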